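# Counterfactuals for Hybrid Dynamical Systems Beyond Zeno Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual query about a hybrid system makes sense only if the intervened system has a unique solution that depends measurably on its random inputs. Zane et al. (2025) proved this up to the shortest lifetime of any solution. That horizon stops at the first accumulation of jumps, and it can be zero. We extend their theorem, under weaker hypotheses, through arbitrarily nested accumulations of jumps. For every measurable rule that restarts a solution as a function of its cluster set, the solution map is unique and universally measurable. It need not be Borel, even for two affine resets acting on a constant planar flow. For analytic flows with subanalytic triggers and resets, continued by taking limits, it is Borel, and nothing happens from jump index $\omega^{n+1}$ onward in dimension $n$. This bound is attained. We also give a spectral radius condition, with an exact threshold, under which interventions produce solutions for all time.

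## 1 Introduction

Many interventions are triggered by the state on which they act. A dose is given when a concentration falls too low, and a fishing season closes when the catch reaches a quota. Zane et al. (2025) model such interventions as transformations of a hybrid system. Their Theorem 1 shows that, after finitely many sufficiently regular interventions, the solution exists, is unique, and is Borel in the initial state and parameters at each fixed time $t<t^+$.

The number $t^+$ is the infimum of the lifetimes of all solutions, so a single bad input can make the conclusion empty. For a bouncing ball, $t^+=0$. The same holds in the fishery model of that paper, where an initial catch above the quota gives a solution that only jumps. Zane et al. leave open both when $t^+$ is large and when intervention preserves the absence of Zeno behavior, meaning infinitely many jumps in finite time.

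Solutions can be continued past a Zeno time by counting jumps with ordinals. This raises a new measurability problem. Each countable stage of the construction is measurable, but there are uncountably many stages, and no countable number of them need suffice for all inputs.

This paper contributes the following.

1. **Measurability through all Zeno times** (Theorem 1). Existence, uniqueness and universal measurability hold on the whole lifetime of each solution, for every measurable restart rule and for countably many interventions. The semicontinuity, local boundedness, convexity, open-graph and well-behavedness hypotheses of Zane et al. are all removed.
2. **Borel measurability for tame data** (Theorem 1(c)), through an ordinal bound that depends only on the dimension.
3. **A criterion for an infinite horizon** (Theorem 2). It is checked once for a family of interventions and then applies to every subfamily in every order. It gives $t^+=\infty$ in the original semantics when jump sizes are bounded below, and it gives moment bounds for causal estimands.
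4. **Sharpness** of the measurability class, the ordinal bound and the spectral threshold (Propositions 1–3).

## 2 Related Work

**In Causality.** The intervention operator and the convention of preferring flow to jumps are taken from Zane et al. (2025), whose theorem is the closest earlier result. Recent continuous-time frameworks treat stochastic differential equations (Boeken & Mooij, 2026) and marked point processes (Ryalen et al., 2026). We know of no earlier measurability theorem for counterfactuals after an accumulation of triggered interventions.

**In Control Theory.** We use the hybrid formalism of Goebel et al. (2012). Alves & Carvalho (2014, Proposition 5.1) prove joint measurability for impulsive semiflows without Zeno solutions, and our Lemma 3 uses the same decomposition into flow intervals. Continuation past Zeno times is an established idea. Collins (2006) uses ordinal time domains, Ames et al. (2006) switch to a post-Zeno mode, and Dashkovskiy & Feketa (2015) restart from a point of the $\omega$-limit set. Our question is whether such continuations define random variables.

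A standard way to exclude Zeno behavior of bounded solutions is to require that jumps land outside the jump set (Sanfelice et al., 2007). This fails as soon as one intervention triggers another. Our criterion instead adapts the spectral condition for reflection in an orthant (Harrison & Reiman, 1981), which also governs halting in abelian networks (Bond & Levine, 2016).

**In Logic.** Blackwell (1978) showed that transfinite iteration of a Borel map that only turns bits on gives universally measurable functions. Hamkins & Lewis (2000) gave a looping criterion for infinite time Turing machines, and Carl & Schlicht (2017) studied such machines with random oracles. Our Lemma 5 is an almost-sure looping argument for arbitrary cluster-set rules.

Asarin & Maler (1998) and Bournez (1999) studied nested Zeno limits of systems with piecewise constant derivatives, and Bournez bounded their power in terms of dimension. Koepke & Seyfferth (2012) bounded the halting times of infinite time Blum–Shub–Smale machines by $\omega^\omega$. Lemma 6 carries this kind of bound to analytic flows with subanalytic resets.

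## 3 Parameterized Hybrid Systems and Zeno Rules

The state space $\mathcal S\subseteq\mathbb R^n$ carries its relative topology and Borel σ-algebra. The parameter space $\Theta$ is any measurable space. An *input* is a point $u=(\xi,\theta)$ of $U=\mathcal S\times\Theta$.

"Measurable" refers to product σ-algebras, so it means Borel when $\Theta\subseteq\mathbb R^m$. A set-valued map is measurable if its graph is. A function is *universally measurable* if it is measurable for the completion of every probability measure. We often suppress $\theta$, and we write $x^{(i)}$ for coordinates. The first infinite and first uncountable ordinals are $\omega$ and $\omega_1$.

**Definition 1 (Parameterized Hybrid System).** A system $\mathcal P=(C,F,D,g,\mathcal S,\Theta)$ has flow and jump sets $C(\theta),D(\theta)\subseteq\mathcal S$, a differential inclusion $\dot x\in F(x,\theta)$, and a reset $g(x,\theta)\in\mathcal S$ defined for $x\in D(\theta)$. We write $V_C(\theta)$ for the set of states from which some solution of the inclusion stays in $C(\theta)$ on an interval $(0,\epsilon]$.

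**Assumption 1 (Original System).**

- (P1) From each $(x,\theta)$ and on each interval $[0,t]$, the inclusion has exactly one absolutely continuous solution $z(\cdot\,;x,\theta)$ in $\mathcal S$. Each map $z(t;\cdot,\cdot)$ is measurable.
- (P2) $C$ and $D$ are measurable, each $C(\theta)$ is closed, and $C\setminus D=V_C$.
- (P3) $g$ is measurable.

The identity in (P2) says that a state in $C$ jumps exactly when it cannot flow. Every system admitted by Zane et al. satisfies Assumption 1 (Appendix B).

**Example 1 (Bouncing Ball).** On $\mathcal S=\mathbb R^2\times[0,\infty)$, let $\dot p=v$, $\dot v=-a$ and $\dot a=0$. Take $C=\{p\ge0\}$, $D=C\setminus V_C$ and $g(p,v,a)=(0,-ev,a)$ with $0<e<1$. A dropped ball bounces infinitely often in finite time, and this time tends to zero with the initial height.

To continue such a solution, the model must say what happens at an accumulation of jumps. Let $\mathcal K$ be the space of nonempty compact subsets of $[-\infty,\infty]^n$ with the Hausdorff topology. Its Borel σ-algebra is generated by the sets $\{Q:Q\cap O\ne\emptyset\}$ with $O$ open. The symbol $\dagger$ means "undefined".

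**Definition 2 (Zeno Rule).** A Zeno rule is a measurable map $\Lambda:\mathcal K\times\Theta\to\mathcal S\cup\{\dagger\}$. It *respects limits* if $\Lambda(\{x\},\theta)=x$ for all $x\in\mathcal S$.

The *stop rule* is $\Lambda\equiv\dagger$. For Borel $\mathcal S$, the *limit rule* respects limits and returns $\dagger$ in all other cases. Other rules take coordinatewise lower limits, select a cluster point measurably, or switch to a new mode. Such rules can continue a solution whose discrete mode oscillates without converging.

**Definition 3 (Solution).** A solution from $(\xi,\theta)$ consists of an ordinal $1\le J\le\omega_1$ and, for each $j<J$, an interval $I^j\subseteq[0,\infty)$ with least element $t_j$ and a locally absolutely continuous map $\phi(\cdot,j):I^j\to\mathcal S$. Writing $x_j=\phi(t_j,j)$, we require $(t_0,x_0)=(0,\xi)$ and the following.

- (S1) $\phi(t,j)\in C$ on the interior of $I^j$, and $\dot\phi\in F(\phi)$ almost everywhere on $I^j$.
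- (S2) If $j+1<J$, then $t_{j+1}=\max I^j$, $\phi(t_{j+1},j)\in D$ and $x_{j+1}=g(\phi(t_{j+1},j))$.
- (S3) If $\lambda<J$ is a limit ordinal, then $t_\lambda=\sup_{j<\lambda}t_j$ and $x_\lambda=\Lambda(Q_\lambda,\theta)$. Here, with closures taken in $[-\infty,\infty]^n$,

$$Q_\lambda=\bigcap_{i<\lambda}R_{i,\lambda},\qquad R_{i,\lambda}=\overline{\{x_j:i\le j<\lambda\}}.$$

A solution is *maximal* if it has no proper extension. Its *lifetime* is $T=\sup\bigcup_jI^j$.

**Lemma 1.** *Under Assumption 1 and any Zeno rule, each input $u$ has exactly one maximal solution. For every $t<T(u)$ there is a largest $j$ with $t\in I^j$.*

With this $j$, the *time-parameterized solution map* is $\varphi(t;u)=\phi(t,j)$. We put $\varphi(t;u)=\dagger$ for $t\ge T(u)$.

For $\xi\in C\cup D$, the stop rule gives the solutions used by Zane et al., and $t^+$ is the infimum of their lifetimes. Every other rule extends those solutions.

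## 4 Sequences of Instantaneous Interventions

**Definition 4 (Intervened System).** Let $K\le\infty$. For integers $1\le k\le K$, take triggers $\tilde D_k(\theta)\subseteq\mathcal S$ and resets $\tilde g_k(\cdot,\theta):\tilde D_k(\theta)\to\mathcal S$. With $\tilde D=\bigcup_k\tilde D_k$, set

$$C'=C\setminus\bigcup_k\operatorname{int}\tilde D_k,\qquad D'=D\cup(\tilde D\setminus V_{C'}).$$

For $x\in D'$, let $g'(x)=\tilde g_k(x)$ for the least $k$ with $x\in\tilde D_k$, and let $g'(x)=g(x)$ if there is no such $k$. The intervened system is $\mathcal P'=(C',F,D',g',\mathcal S,\Theta)$.

For $K=1$ this is the operator $\operatorname{instint}$ of Zane et al. For finite $K$ it equals their composition $\operatorname{instint}_1\circ\cdots\circ\operatorname{instint}_K$ (Lemma 4).

### 4.1 Intervention Preserves Measurability Through Zeno Times

**Assumption 2 (Interventions).** Each $\tilde D_k$ and $\tilde g_k$ is measurable. The sets $\tilde D_k(\theta)$ and their union are closed.

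The condition on the union is automatic for finite $K$. Closedness cannot simply be dropped. For $\dot x=1$ on $\mathbb R$, either the trigger $(0,\infty)$ or the triggers $[1/k,\infty)$ leave the origin unable to flow or jump.

**Assumption 3 (Tame Data).** $K$ is finite. For each $\theta$:

- $F$ is given by a real-analytic vector field on an open neighborhood of $\mathcal S$;
- the sets $\mathcal S,C,D,\tilde D_k$ are subanalytic in $\mathbb R^n$;
- the graphs of $g$ and the $\tilde g_k$ are subanalytic in $\mathbb R^{2n}$.

Semialgebraic sets and maps qualify, including discontinuous maps. No uniformity in $\theta$ is required.

**Theorem 1 (Existence, Uniqueness and Measurability Beyond Zeno Times).** *Suppose Assumptions 1 and 2 hold, and fix any Zeno rule.*

*(a) $\mathcal P'$ satisfies Assumption 1 and has exactly one maximal solution from every input.*

*(b) For every probability measure $\mu$ on $U$ there is a measurable set $U^\mu$ of full measure such that $T$ is measurable on $U^\mu$ and $\varphi$ is jointly measurable on $[0,\infty)\times U^\mu$. In particular, $T$ and $\varphi$ are universally measurable.*

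*(c) $T$ and $\varphi$ are measurable on all of $U$ and $[0,\infty)\times U$ in each of two cases:*

- *(i) the rule is the stop rule;*
- *(ii) the rule is the limit rule and Assumption 3 holds.*

*In case (ii), every maximal solution either has $J\le\omega^{n+1}$, or stays at one time and state from some index below $\omega^{n+1}$ onward.*

Parts (a) and (c)(i) already contain the existence, uniqueness and measurability assertions of Zane et al., with $t^+$ replaced by each input's own lifetime.

The proof is in Appendices A–E. For (b), we find two countable ordinals, independent of the input, between which almost every surviving solution completes a loop that takes no time. The loop then repeats forever, so later stages do not affect $\varphi$. For (c)(ii), each additional level of nested limits forces the state into a set of lower dimension.

### 4.2 A Gain Condition Gives an Infinite Horizon

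Fix $\theta$, and write $\tilde D_0=D$ and $\tilde g_0=g$. We attach to each reset a margin $h_k$, such as a concentration minus its threshold. A reset raises its own margin and may lower the others.

**Assumption 4 (Small Gain).** $K$ is finite, $X=C\cup D$ is closed in $\mathbb R^n$, and $\tilde g_k(X\cap\tilde D_k)\subseteq X$ for $0\le k\le K$. There are $L\ge1$, $L$-Lipschitz functions $h_0,\dots,h_K$ on $X$, and a nonnegative matrix $A=(a_{lk})$ with spectral radius $\rho(A)<1$, satisfying the following.

- (G0) $|h_k(x)|\le L(1+|x|)$ and $|v|\le L(1+|x|)$ for all $x\in X$ and $v\in F(x)$.

For every $x\in X\cap\tilde D_k$, with $x^+=\tilde g_k(x)$ and $m=h_k(x^+)-h_k(x)$:

- (G1) $|x^+-x|\le Lm$;
- (G2) $h_k(x^+)\le L+a_{kk}m$;
- (G3) $h_l(x^+)\ge h_l(x)-a_{lk}m$ for $l\ne k$.

**Theorem 2 (Infinite Horizon).** *Suppose Assumptions 1, 2 and 4 hold. There is a constant $c=c(L,A)$ such that the solution of $\mathcal P'$ from any $\xi\in X$ has the following properties.*

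*(a) Under any rule that respects limits, $|\varphi(t)|$ and the sum of the jump sizes up to time $t<T$ are at most $c(1+|\xi|)e^{ct}$. Moreover, $T=\infty$ if and only if the solution never reaches a fixed point of $g'$ in $D'$.*

*(b) If $|g'(x)-x|\ge\delta>0$ on $X\cap D'$, at most $c(1+|\xi|)e^{ct}/\delta$ jumps occur up to time $t$. Thus there is no Zeno behavior, and $T=\infty$ under every rule.*

The proof is in Appendix F. If (b) applies for every $\theta$ with $X=\mathcal S$, then $t^+=\infty$.

Assumption 4 does not involve the order of the interventions. It also passes to subfamilies, since a principal submatrix of a nonnegative matrix has no larger spectral radius.

**Example 2 (Bringing the Ball to Rest).** In Example 1, intervene with trigger $\{p=v=0\}$ and reset to $(0,0,0)$. Assumption 4 holds with $h_0=v$, $h_1=-a$ and $A=\operatorname{diag}(e/(1+e),0)$. The map $g'$ has no fixed point in
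$$D'=\{p=0,\ v<0\}\cup\{p=v=0<a\}.$$
Under the limit rule, every solution from $C$ therefore exists for all time, and the solution map is Borel by Theorem 1(c). For the same system, $t^+=0$.

## 5 Causal Estimands After Zeno Times

Consider countably many worlds $\mathcal P_s$, each obtained from $\mathcal P$ by interventions satisfying Assumption 2 and each equipped with a Zeno rule. They share a random input $(\xi,\theta)$ on a complete probability space.

**Corollary 1 (Joint Law of the Worlds).** *Outside one null set, $(\varphi_s(t;\xi,\theta))_s$ is jointly measurable in time and the sample point.*

*Suppose also that $\xi\in X(\theta)$ almost surely and that world $s$ satisfies Assumption 4 with $L,A$ independent of $\theta$. If its rule respects limits and its reset has no fixed point in its jump set, then for all $r>0$ and $t\ge0$,*
$$\mathbb E\sup_{t'\le t}|\varphi_s(t';\xi,\theta)|^r\le c^re^{rct}\,\mathbb E(1+|\xi|)^r.$$

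*Proof.* Apply Theorem 1(b) to the law of the input and intersect the full-measure sets. Paths are right-continuous, so the supremum is measurable. Theorem 2(a) bounds it. ∎

Probabilities of cross-world events, and hence probabilities of causation, are therefore defined after Zeno times. If two worlds satisfy the second part and $\mathbb E|\xi|<\infty$, their expected treatment effect is finite at every time.

**Remark 1 (Brownian Noise).** The proofs of Theorem 1(a), (b) and (c)(i) use only that $z$ is a semiflow, continuous in time and measurable in $(x,\theta)$. A stochastic differential equation with globally Lipschitz coefficients has a version $Y_{s,t}(x)$ that, on one almost sure event, is continuous in $(s,t,x)$ and has the flow property (Kunita, 1990, Ch. 4). Take that event as $\Theta$ and put $z(t;(s,x))=(s+t,Y_{s,s+t}(x))$. These parts of the theorem then hold for triggered interventions on diffusions, with trajectories of $z$ in place of solutions of the inclusion.

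## 6 Case Studies: Sharpness

Each example below starts from a constant vector field without jumps and uses finitely many affine resets. The proofs are in Appendix G.

**Proposition 1 (A Non-Borel Counterfactual).** *There are two interventions on a constant planar flow, satisfying all hypotheses of Zane et al., such that under every rule that respects limits, $T\equiv\infty$ and $\xi\mapsto\varphi(1;\xi)$ is not Borel.*

Thus "universally measurable" cannot be replaced by "Borel" in Theorem 1(b).

**Proposition 2 (The Ordinal Bound Is Attained).** *For every $n\ge1$, some system on $\mathbb R^n$ with polyhedral triggers has, under the limit rule, a solution that flows at a set of indices unbounded in $\omega^{n+1}$.*

The last example models $K$ depleting quantities, where replenishing one draws down the others.

**Proposition 3 (The Spectral Threshold Is Exact).** *Let $A$ be any nonnegative $K\times K$ matrix with zero diagonal. On $\mathbb R^K$, let*
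$$\dot x=-\mathbf 1,\qquad\tilde D_k=\{x^{(k)}\le0\},\qquad\tilde g_k(x)=x+(I-A)e_k.$$
*All of Assumption 4 holds except possibly $\rho(A)<1$. If $\rho(A)<1$, then $t^+=\infty$. If $\rho(A)\ge1$, every solution has finite lifetime under both the stop rule and the limit rule.*

## 7 Limitations and Future Work

The Zeno rule is part of the model. Theorem 1 shows that every measurable choice is admissible, but does not say which one describes a given physical system. Our hypotheses allow discontinuous resets, so they do not give the robustness associated with the hybrid basic conditions of Goebel et al. (2012).

Assumption 4 is sufficient and is not necessary for an individual system. We prove its threshold exact only for matrices with zero diagonal, and Theorem 2 does not cover diffusions. Identification of estimands from data is not addressed.

## 8 Conclusion

Counterfactual outcomes of triggered interventions remain random variables after any pattern of accumulating jumps, once a measurable restart rule is fixed. In general this requires completing the probability space, while tame systems continued by limits keep a Borel solution map. A single matrix condition controls the lifetime and growth of all worlds built from a given family of interventions.

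## A Proof of Theorem 1

Say that a maximal solution is *settled by* an ordinal $\beta$ if $I^j$ is a single point whenever $\beta\le j<J$. The lemmas used here are proved in Appendices B–E.

Part (a) follows from Lemmas 4 and 1.

By Lemma 3, for each countable $\beta\ge1$ there are measurable maps $T_\beta,\varphi_\beta$ that agree with $T,\varphi$ at every input settled by $\beta$. Lemma 5 supplies one countable $\beta$ that works on a measurable set of full $\mu$-measure. This proves the first assertion of (b). For universal measurability of $\varphi$, apply it to the $U$-marginal of a given probability measure on $[0,\infty)\times U$.

Under the stop rule, every solution is settled by $\omega$. In case (ii), Lemma 6 gives the stated alternative, so every solution is settled by $\omega^{n+1}$. This proves (c). ∎

## B Proof that Solutions Are Unique and Countable Stages Are Measurable

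Uniqueness in (P1) gives $z(t+s;x)=z(t;z(s;x))$. The map $z$ is jointly measurable, since it is the pointwise limit of $z(\lfloor rt\rfloor/r;x,\theta)$ as the integer $r$ tends to infinity.

**Lemma 2 (Exit Times).** *Assume (P1), and let $C$ be measurable with closed values. Then*
$$\tau(x,\theta)=\inf\{t\ge0:z(t;x,\theta)\notin C(\theta)\}\in[0,\infty]$$
*is measurable, and $V_C=\{\tau>0\}\subseteq C$. If (P2) holds and $x\in C\cup D$, then $z(t;x)\notin D$ for $t<\tau(x)$, and $z(\tau(x);x)\in D$ when $\tau(x)<\infty$.*

*Proof.* The set of times in the infimum is open in $[0,\infty)$, so rational times suffice. This gives measurability. Continuity in time and closedness of $C$ give $V_C=\{\tau>0\}\subseteq C$.

For $t<\tau(x)$, the state $z(t;x)$ is in $V_C$, which misses $D$. If $x\in C$ and $\tau(x)<\infty$, then $z(\tau(x);x)$ belongs to $C$ and has exit time zero, so it is in $D$. If $x\in D$, then $\tau(x)=0$ and the claim is immediate. ∎

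**Comparison with Zane et al.** Their standing hypothesis, stated in full as their Assumption 5, includes (P1) and (P3). It gives a flow set with closed graph and a jump set $D=D_\uparrow\setminus V_C$, where $D_\uparrow$ has Borel graph. Their basic existence condition gives $C\setminus D_\uparrow\subseteq V_C$. By Lemma 2, $D$ is measurable and $C\setminus D=V_C$, so Assumption 1 holds. Their Assumption 2 includes ours for finite $K$.

*Proof of Lemma 1.* Start from $(t_0,x_0)=(0,\xi)$. Given $(t_j,x_j)$, put
$$I^j=[t_j,t_j+\tau(x_j)]\cap\mathbb R,\qquad\phi(t,j)=z(t-t_j;x_j).$$
If $x_j\in C\cup D$ and $\tau(x_j)<\infty$, define
$$t_{j+1}=t_j+\tau(x_j),\qquad x_{j+1}=g\big(z(\tau(x_j);x_j)\big),\tag{1}$$
and otherwise stop. At a countable limit $\lambda$, use (S3) if $\sup_{j<\lambda}t_j<\infty$ and $\Lambda(Q_\lambda,\theta)\ne\dagger$, and otherwise stop. If the construction never stops, set $J=\omega_1$.

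This is a solution. In any solution, a flow from $x_j$ follows $z$ and lasts at most $\tau(x_j)$. By Lemma 2, it can end in a jump only after exactly that time. Limit steps are prescribed by (S3). By transfinite induction, every solution is a restriction of the one constructed.

For $t<T$, take the least $j$ with $t_j+\tau(x_j)>t$. Then $t_j\le t$, and all later intervals begin after $t$. This is the required index. ∎

**Lemma 3 (Countable Stages).** *Under Assumption 1, for each countable $j$ the set $U_j=\{u:j<J(u)\}$ is measurable, and $t_j,x_j$ are measurable on it. For each countable $\beta\ge1$ there are measurable maps $T_\beta,\varphi_\beta$ equal to $T,\varphi$ at all inputs settled by $\beta$.*

*Proof.* We use induction on $j$. The successor step follows from (1) and Lemma 2.

At a countable limit $\lambda$, work on the measurable set $\bigcap_{j<\lambda}U_j$. The set $R_{i,\lambda}$ meets an open set $O$ exactly when one of the countably many $x_j$ with $i\le j<\lambda$ lies in $O$. Hence $R_{i,\lambda}$ is a measurable map into $\mathcal K$. Along a sequence $i\uparrow\lambda$, these compact sets decrease to $Q_\lambda$ and so converge to it in $\mathcal K$. Thus $Q_\lambda$ is measurable. So are $\Lambda(Q_\lambda,\theta)$ and $\sup_{j<\lambda}t_j$, which completes the induction.

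Define
$$T_\beta=\sup\{t_j+\tau(x_j):j<\min(\beta,J)\}.$$
For $j<\beta$, let $\varphi_\beta(t;u)=z(t-t_j;x_j,\theta)$ on the measurable set
$$\{(t,u):u\in U_j,\ t_j\le t<t_j+\tau(x_j)\}.$$
These countably many sets are disjoint. Put $\varphi_\beta=\dagger$ outside their union. The two maps have the required properties. ∎

## C Proof that Intervention Preserves Assumption 1

**Lemma 4.** *Under Assumptions 1 and 2, $\mathcal P'$ satisfies Assumption 1 and $C'\cup D'=C\cup D\cup\tilde D$. For finite $K$, applying the interventions one at a time, in the order $K,\dots,1$, also gives $\mathcal P'$.*

*Proof.* Fix a countable base of $\mathcal S$ and a countable dense set $N\subseteq\mathcal S$. Since $\tilde D_k(\theta)$ is closed, a point $x$ is in its interior exactly when some basic neighborhood $O$ of $x$ satisfies $O\cap N\subseteq\tilde D_k(\theta)$. This is a countable combination of measurable conditions. Hence $C'$ is measurable with closed values. By Lemma 2, $V_{C'}$ is measurable, and so are $D'$ and $g'$.

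A trajectory starting outside the closed set $\tilde D$ avoids it for a positive time. Therefore
$$V_{C'}\subseteq V_C\subseteq V_{C'}\cup\tilde D.\tag{2}$$
If $x\in V_{C'}$, then $x\in C'$ and $x\notin D$, so $x\in C'\setminus D'$. Conversely, let $x\in C'\setminus D'$. Then $x\in C\setminus D=V_C$ and $x\notin\tilde D\setminus V_{C'}$, so $x\in V_{C'}$ by (2). This proves (P2). The formula for $C'\cup D'$ follows from $C\setminus\tilde D\subseteq C'$ and $\tilde D\subseteq V_{C'}\cup D'$.

For the last assertion, use induction on $K$. Let $C''$ be the flow set after interventions $K,\dots,2$, and let $E=\bigcup_{k\ge2}\tilde D_k$. Applying intervention 1 gives the flow set $C'$ and the jump set
$$D\cup(E\setminus V_{C''})\cup(\tilde D_1\setminus V_{C'}).$$
By (2), $V_{C'}\subseteq V_{C''}\subseteq V_{C'}\cup\tilde D_1$, so this set is $D'$. Both constructions give priority to the least index, so the resets agree. ∎

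## D Proof that Almost Every Solution Settles by a Common Ordinal

**Lemma 5 (Almost-Sure Looping).** *Under Assumption 1 and any Zeno rule, for each probability measure $\mu$ on $U$ there are a countable ordinal $\beta$ and a measurable set of full measure on which every maximal solution is settled by $\beta$.*

*Proof.* We use two elementary facts. A countable set of countable ordinals has a countable supremum. A monotone real function on $\omega_1$ is eventually constant, since otherwise there would be uncountably many disjoint nonempty open intervals.

**Step 1: Stabilizing probabilities.** Let $(O_r)$ be a countable base of $[-\infty,\infty]^n$. For $\alpha<\gamma<\omega_1$, put
$$E_r(\alpha,\gamma)=\bigcup_{\alpha\le j<\gamma}\{u\in U_j:x_j\in O_r\},\qquad m_r(\alpha)=\sup_{\gamma}\mu\big(E_r(\alpha,\gamma)\big).$$
These events are measurable by Lemma 3. The functions $m_r(\alpha)$, $\mu(U_\alpha)$ and $\int\arctan T_\alpha\,d\mu$ are monotone in $\alpha$. Choose a countable $\alpha_0\ge1$ from which all of them are constant, and write $m_r=m_r(\alpha_0)$.

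For each $\alpha\ge\alpha_0$, monotonicity in $\gamma$ gives a countable $\alpha^*>\alpha$ with $\mu(E_r(\alpha,\alpha^*))=m_r$ for all $r$. For integers $i\ge0$, define
$$\alpha_{i+1}=\alpha_i^*,\qquad\lambda=\lambda_0=\sup_i\alpha_i,\qquad\lambda_{i+1}=\lambda_i^*,\qquad\beta=\sup_i\lambda_i.$$
Call the intervals $[\alpha_i,\alpha_{i+1})$ and $[\lambda_i,\lambda_{i+1})$ *blocks*.

The event $E_r$ of any block is contained in $E_r(\alpha_0,\beta)$ and has the same measure. There are countably many blocks and basic sets. Hence, on one measurable set of full measure:

1. each block visits exactly the same sets $O_r$ as $[\alpha_0,\beta)$;
2. $J>\alpha_0$ implies $J>\beta$;
3. $T_{\alpha_0}=T_\beta$.

**Step 2: Finding a loop.** Fix an input in this set. If $J\le\alpha_0$, there is nothing to prove. Otherwise $J>\beta$, and property 3 reads $t_{\alpha_0}=t_\beta$. So
$$\tau(x_j)=0\qquad(\alpha_0\le j<\beta).\tag{3}$$
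By property 1, the states in each block have the same closure $Q=R_{\alpha_0,\beta}$. Every tail of $[\alpha_0,\lambda)$ or of $[\lambda,\beta)$ contains a block. Therefore
$$Q_\lambda=Q_\beta=R_{\lambda,\beta}=Q.\tag{4}$$

**Step 3: The loop repeats.** Write $\beta=\lambda+\pi$, where $\pi$ is a limit ordinal. Every $j\ge\lambda$ has a unique form $j=\lambda+\pi\eta+\nu$ with $\nu<\pi$. We prove by induction on $j<J$ that
$$x_j=x_{\lambda+\nu}.$$
This is trivial for $\eta=0$. For $\eta>0$ there are four cases.

- If $\nu$ is a successor, both states are obtained by (1) from equal predecessors.
- If $\nu$ is a limit, the sequences preceding $j$ and $\lambda+\nu$ have identical tails. Their cluster sets agree, and (S3) applies.
- If $\nu=0$ and $\eta$ is a successor, the sequence preceding $j$ ends with a copy of $(x_i)_{\lambda\le i<\beta}$. So $Q_j=Q_\beta$.
- If $\nu=0$ and $\eta$ is a limit, every tail of $[\lambda,j)$ contains a complete such copy and takes no other values. So $Q_j=R_{\lambda,\beta}$.

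In the last two cases, (4) gives $x_j=\Lambda(Q,\theta)=x_\lambda$. This completes the induction. By (3), $\tau(x_j)=0$ for all $\lambda\le j<J$.

Steps 2 and 3 concern one fixed input and discard no further null sets. ∎

## E Proof of the Ordinal Bound for Tame Data

We use the following standard results. Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. So is the restriction to a compact semialgebraic set of a map analytic near it (van den Dries & Miller, 1996). Definability is preserved by first-order formulas. In an o-minimal structure (van den Dries, 1998, Chs. 3–4):

- the domain of a definable function has a finite definable partition on whose pieces the function is continuous;
- $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty definable $Y$;
- definable sets of dimension zero are finite.

It follows that the discontinuity set of a definable function on a nonempty set $Z$ has dimension less than $\dim Z$. Indeed, each discontinuity lies in $\overline Y\setminus Y$ for some piece $Y$ of the partition.

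**Lemma 6.** *Under Assumptions 1–3 and the limit rule, a maximal solution of $\mathcal P'$ with $J>\omega^{n+1}$ stays at one time and state from some index below $\omega^{n+1}$ onward.*

*Proof.* Fix the input, let $\tau$ be the exit time from $C'$, and put $\lambda=\omega^{n+1}$. Define a step size on $C'\cup D'$ by
$$\sigma(x)=\begin{cases}\tau(x),&\tau(x)>0,\\|g'(x)-x|,&\tau(x)=0.\end{cases}$$
If $\sigma(x_j)=0$, then (1) and the limit rule keep time and state constant from index $j$ onward. So suppose, for a contradiction, that $\sigma(x_j)>0$ for all $j<\lambda$.

At each limit $\gamma\le\lambda$, the cluster set is $\{x_\gamma\}$. By compactness of $[-\infty,\infty]^n$, we have $x_j\to x_\gamma$ as $j\uparrow\gamma$. Also $t_j\to t_\gamma$. Hence
$$\sigma(x_j)\le(t_{j+1}-t_j)+|x_{j+1}-x_j|\longrightarrow0\qquad(j\uparrow\gamma).\tag{5}$$

**Local definability.** Choose a closed ball $B$ centered at $x_\lambda$ and $\epsilon\in(0,1)$ such that the local flow of the vector field is analytic near $[0,\epsilon]\times B$. For initial states in $B\cap\mathcal S$, this flow equals $z$. Let $B'$ be an open ball containing its image and all points within distance 1 of $B$.

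The intersections of $\mathcal S,C,D,\tilde D_k$ with $B'$ are definable, as are the intersections of the reset graphs with $B'\times B'$. Relative interior is a first-order notion, so $C'\cap B'$ is definable. Consequently $\min(\tau,\epsilon)$ is definable on $B\cap\mathcal S$, and $D'\cap B$ is definable. The function $\min(|g'(x)-x|,\epsilon)$ is definable on $D'\cap B$, since it equals $\epsilon$ whenever $g'(x)\notin B'$. Thus $f=\min(\sigma,\epsilon)$ is definable on $B\cap(C'\cup D')$.

**Descent in dimension.** Let $Z_0=\{f>0\}$, and let $Z_{i+1}\subseteq Z_i$ be the discontinuity set of $f|_{Z_i}$. Then $\dim Z_i\le n-i$, so $Z_n$ is finite.

Choose $j_0<\lambda$ with $x_j\in B$ for $j_0<j<\lambda$. We claim that, for $0\le i\le n$, every index $j=\omega^i\eta$ in $(j_0,\lambda)$ has $x_j\in Z_i$.

This holds for $i=0$. Suppose it holds for $i$, and let $j=\omega^{i+1}\eta$ lie in $(j_0,\lambda)$. Then $j$ is a multiple of $\omega^i$ and is a limit of smaller such multiples. Their states eventually lie in $Z_i$ and converge to $x_j\in Z_i$. By (5), $f$ tends to zero along them, while $f(x_j)>0$. So $x_j\in Z_{i+1}$, which proves the claim.

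For all large integers $r$, the state $x_{\omega^nr}$ therefore lies in the finite set $Z_n$, where $f$ has a positive minimum. This contradicts (5) at $\gamma=\lambda$. ∎

## F Proof of Theorem 2

Fix a rule that respects limits. A jump of $\mathcal P'$ from a state $x\in X$ uses some $\tilde g_k$ with $x\in\tilde D_k$ and $0\le k\le K$. Its increment $m$ is nonnegative by (G1).

Let $M_k(j)$ be the sum of the increments of the jumps $i\to i+1$ with $i<j$ that use $\tilde g_k$. Write $M(j)$ for the resulting vector, and put
$$W(t)=\int_0^t(1+|\varphi(s)|)\,ds.$$

We prove by transfinite induction on $j<J$ that $M(j)$ is finite and that, for $t\in I^j$, we have $\phi(t,j)\in X$, $W(t)<\infty$ and
$$|\phi(t,j)-\phi(s,i)|\le L\big(W(t)-W(s)\big)+L|M(j)-M(i)|_1,\tag{6}$$
$$h_k(\phi(t,j))\ge h_k(\xi)-L^2W(t)+M_k(j)-\sum_{l\ne k}a_{kl}M_l(j),\tag{7}$$
$$M(j)\le AM(j)+\big(2L(1+|\xi|)+L^2W(t_j)\big)\mathbf 1.\tag{8}$$
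In (6), $(s,i)$ is any earlier point of the solution's domain. Inequality (8) is componentwise.

**A consequence.** Suppose these statements hold at all indices up to $j$. Since $\rho(A)<1$, the matrix $(I-A)^{-1}=\sum_rA^r$ is nonnegative. Then (8) and (6) give a constant $c=c(L,A)$ such that
$$1+|\phi(t,i)|+L|M(i)|_1\le c\big(1+|\xi|+W(t)\big)\qquad(i\le j,\ t\in I^i).$$
As $W'=1+|\varphi|$ almost everywhere, Grönwall's inequality yields
$$1+|\phi(t,j)|+L|M(j)|_1\le c\big(1+|\xi|+W(t)\big)\le c(1+|\xi|)e^{ct}.\tag{9}$$

**Flows.** The statements hold at $(0,0)$. A flow stays in $C'\subseteq X$ and is bounded on compact time intervals. By (G0) and the Lipschitz bound, it preserves (6) and (7). It does not affect (8).

**Jumps.** Suppose the jump $j\to j+1$ uses $\tilde g_k$ with increment $m$. It lands in $X$. Condition (G1) preserves (6). Condition (G3) and the definition of $m$ preserve (7). Write $M=M(j+1)$, and combine (7) with (G2) and $m\le M_k$:
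$$h_k(\xi)-L^2W(t_{j+1})+M_k-\sum_{l\ne k}a_{kl}M_l\le L+a_{kk}M_k.$$
By (G0), this implies row $k$ of (8). In every other row, the left side is unchanged and the right side does not decrease.

**Limits.** Let $\lambda\le J$ be a countable limit with $\sup_{j<\lambda}t_j<\infty$, and assume the statements below $\lambda$. By (9), the nondecreasing families $M(j)$ and $W(t_j)$ are bounded, so they converge. By (6), the states $x_j$ converge. Their limit is in $X$ because $X$ is closed in $\mathbb R^n$. The rule respects limits, so $\lambda<J$ and $x_\lambda$ is this limit. Inequalities (6)–(8) pass to the limit. This completes the induction.

**Part (a).** The bounds follow from (9) and (G1). A solution that reaches a fixed point of $g'$ in $D'$ never flows again, so its lifetime is finite.

Conversely, suppose $T<\infty$. The construction cannot stop at a successor step, since $X\subseteq C'\cup D'$ by Lemma 4. We have just shown that it cannot stop at a countable limit. So $J=\omega_1$.

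The flow durations and the increments have uniformly bounded partial sums, so only countably many of them are positive. At some index $j$, both vanish. Then $x_j\in D'$, and $g'(x_j)=x_j$ by (G1).

**Part (b).** Apply (a) with the limit rule. Only a single input is involved, so measurability of the rule plays no role. There is no fixed point in $X\cap D'$, so $T=\infty$. Dividing the bound on the total jump size by $\delta$ bounds the number of jumps. No limit index is reached, so the solution is the same under every rule. ∎

## G Proofs for the Case Studies

In all three examples, the original system has $C=\mathcal S$ and $D=\emptyset$, and $\Theta$ is a single point.

### G.1 Proof of Proposition 1

**Coding.** Enumerate the finite sequences of natural numbers as $w_1,w_2,\dots$. Code a set $B$ of such sequences by
$$p(B)=\sum_{w_i\in B}3^{-i}.$$
This is a homeomorphism from the space of such sets onto a nowhere dense compact set $\Gamma\subseteq[0,1/2]$.

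A *leaf* of $B$ is an element with no proper extension in $B$. The set $\Gamma_i$ of codes for which $w_i$ is a leaf is compact.

For each $r\ge1$, choose a finite $1/r$-net of $\Gamma_i$. Within distance $1/r$ of each net point, choose a nondegenerate closed interval disjoint from $\Gamma$. Let $E_i$ be the closure of the union of all these intervals. Then $E_i$ is the closure of its interior, and $E_i\cap\Gamma=\Gamma_i$. Put
$$b(p)=\max\big(\{0\}\cup\{3^{-i}:p\in E_i\}\big),$$
$$H=\{(p,q):q\le b(p)\}=\{q\le0\}\cup\bigcup_i\big(E_i\times[0,3^{-i}]\big).$$
The set $H$ is closed because $3^{-i}\to0$. It is the closure of its interior because each set in the union is.

**The system.** On $\mathbb R^2$, let $\dot p=0$ and $\dot q=1$. Take
$$\tilde D_1=\{q=0\},\qquad\tilde g_1(p,q)=(p,q-1),$$
$$\tilde D_2=\mathbb R^2\setminus\operatorname{int}H,\qquad\tilde g_2(p,q)=(p-q,0).$$
The triggers are closed and independent of $\theta$, and the resets are continuous. The interiors of the triggers are $\emptyset$ and $\{q>b(p)\}$. On some interval $(0,\epsilon]$, each flow line is entirely inside or entirely outside each interior. This is the well-behavedness condition of Zane et al., so all their hypotheses hold.

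The intervened system has $C'=H$ and $D'=\{q\ge b(p)\}$. From a state $(p,0)$ it behaves as follows.

- If $b(p)>0$, it flows for time $b(p)$ and jumps to $(p-b(p),0)$.
- If $b(p)=0$, it jumps to $(p,-1)$. It then repeats this jump once per unit time forever, with $p$ constant.

**The lifetime is infinite.** Every solution has a first jump. Until $\tilde g_1$ is used, the states with $j\ge1$ have the form $(p_j,0)$, the times $t_j$ increase strictly, and $p_j+t_j$ is constant. At a limit index with finite time, the states therefore converge and the solution continues.

There is no strictly increasing $\omega_1$-sequence of reals. So either the times are unbounded or $\tilde g_1$ is eventually used. In both cases $T=\infty$.

**The outcome is not Borel.** Start at $(p(B),0)$. Each use of $\tilde g_2$ deletes the leaf of least index from the coded set. At limit indices, the state codes the intersection of the earlier sets. The elapsed time is $p(B)-p_j\le1/2$. Thus, by time $1/2$, the first coordinate has become permanently equal to the code of a set $B_\infty\subseteq B$ without leaves.

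No element of an infinite chain in $B$ is ever deleted. Conversely, a nonempty set without leaves contains an infinite chain. Hence
$$\varphi^{(1)}\big(1;(p(B),0)\big)=0\iff B\text{ contains no infinite chain}.$$
If $\varphi(1;\cdot)$ were Borel, the well-founded trees on $\mathbb N$ would form a Borel subset of the space of trees. They do not, since the ill-founded trees form a complete analytic set (Kechris, 1995, Theorem 27.1). ∎

### G.2 Proof of Proposition 2

On $\mathbb R^n$, let $\dot x=-\mathbf 1$. Use the triggers
$$H_0=\{x^{(n)}\le1\},\qquad H_i=\{x^{(1)}=\dots=x^{(i)}=0\}\quad(1\le i\le n),$$
giving priority to larger $i$. For $0\le i<n$, the reset on $H_i$ overwrites each of the first $i+1$ coordinates with $x^{(i+1)}/2$. The reset on $H_n=\{0\}$ returns $2\cdot\mathbf 1$. No flow is possible from $[0,1]^n$.

Consider a state in $[0,1]^n$ whose first $i$ coordinates all equal $r>0$. We claim that, $\omega^i$ indices later, these coordinates are zero. In between they stay in $[0,r]$, and the other coordinates do not change.

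For $i=1$, the first coordinate is halved repeatedly. For the step from $i$ to $i+1$, a stretch of $\omega^i$ indices sets the first $i$ coordinates to zero. The next jump sets the first $i+1$ coordinates to $r/2$. Repeating this $\omega$ times takes $\omega^{i+1}$ indices, and those coordinates converge to zero. This proves the claim.

The solution from $2\cdot\mathbf 1$ flows for one time unit to $\mathbf 1$, reaches the origin at index $\omega^n$, and returns to $2\cdot\mathbf 1$. It therefore flows at every index $\omega^nk+1$ with $k\ge1$. These indices are unbounded in $\omega^{n+1}$. ∎

### G.3 Proof of Proposition 3

Take $h_k=x^{(k)}$ and $h_0=0$, and pad $A$ with a zero row and column. Every reset has $m=1$, and (G0)–(G3) hold for large $L$. Every jump has size at least 1. If $\rho(A)<1$, Theorem 2(b) gives $t^+=\infty$.

Suppose $\rho(A)\ge1$. By the Perron–Frobenius theorem, there is a vector $w\ge0$ with $|w|_1=1$ and $w^{\mathsf T}A=\rho(A)w^{\mathsf T}$. The quantity $w\cdot x$ decreases at unit rate during flow. At a jump of type $k$, it changes by $(1-\rho(A))w^{(k)}\le0$.

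Flow occurs only in $C'=[0,\infty)^K$, where $w\cdot x\ge0$. So the total flow time at finite indices is at most $\max(0,w\cdot\xi)$. Since $C'\cup D'=\mathbb R^K$, infinitely many jumps occur in this time. The flow durations tend to zero while the jump sizes are at least 1, so the states do not converge in $\mathbb R^K$. Both the stop rule and the limit rule end the solution there. ∎
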